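# A Sharp Fairness Threshold for Submodular Subset Selection with a Black-Box Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Submodular Maximization with Fair Representation* (SMFR), one selects a subset of $n$ items that is good for a monotone submodular utility $f$ and for $d$ monotone submodular representativeness functions. We study how many queries to $f$ are needed when the representativeness functions are known and computation is unrestricted. We show that the answer changes abruptly at one absolute constant $\rho^*$.

Under a cardinality constraint, every fairness ratio below $\rho^*$ can be achieved together with utility ratio $1-1/e-\varepsilon$, using $F(d)\,n^{O(1)}$ queries and no violation of the constraint. Under a matroid of rank $r$, $F(d,r)\,n\log n$ expected queries suffice. Above $\rho^*$, no constant fraction of the utility can be guaranteed with $n^{o(d)}$ queries, even if a single feasible set is optimal for all $d+1$ functions.

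We characterize $\rho^*$ by an extremal problem on order-invariant submodular functions and prove that $1/2\le\rho^*<1-1/e$. We do not determine its numerical value.

## 1 Introduction

Subset selection often has to serve an overall objective and several groups at once. Anonymous (under review) formalized this task as SMFR. We are given a ground set $V$ of $n$ items, normalized monotone submodular functions $f,g_1,\dots,g_d$, and a matroid or knapsack constraint. A feasible set $S$ is $(\alpha,\beta)$-*approximate* if $f(S)\ge\alpha\,\mathtt{OPT}_f$ and $g_i(S)\ge\beta\,\mathtt{OPT}_{g_i}$ for all $i$, where each optimum is taken separately over the feasible sets.

Their polynomial-time algorithm approximates the Pareto frontier of such pairs, but its solutions may exceed the budget by a factor $O(\log(d/\varepsilon))$. We ask how well the frontier can be approximated *within* the budget, and how much utility a stricter fairness guarantee costs.

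The two kinds of objective are often available in different forms.

**Example 1.** *An agency chooses sites for a health campaign. It writes the representation requirements itself, so it knows every $g_i$ and can pass them to an exact solver. The overall effect $f(S)$ is available only through an expensive simulation. The resource to be saved is the number of simulations.*

Accordingly, unless stated otherwise, **the constraint and $g_1,\dots,g_d$ are known, computation is unrestricted, and only value queries to $f$ are counted.** A point of the frontier is specified by targets $\tau_1,\dots,\tau_d$. We call a feasible set $O$ *fair* if $g_i(O)\ge\tau_i$ for all $i$, and we assume that a fair set exists. A $(\lambda,\rho)$-*solution* is a feasible set $S$ with

$$f(S)\ge\lambda\cdot\max_{O\text{ fair}}f(O)\qquad\text{and}\qquad g_i(S)\ge\rho\,\tau_i\quad\text{for all }i. \tag{1}$$

One might expect the attainable $\lambda$ to decrease gradually as $\rho$ increases. In fact it drops from $1-1/e$ to zero at a single point.

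**Our Contributions.** We define a constant $\rho^*$ and prove the following for every fixed $\lambda\in(0,1-1/e)$ and $\rho\in(0,1]$.

- **If $\rho<\rho^*$**, a $(\lambda,\rho)$-solution can be found with $F(d,r)\,n\log n$ expected queries under a matroid of rank $r$ (Theorem 2). Under a cardinality constraint, $F(d)\,n^{O(1)}$ queries suffice for every budget. The guarantee extends to the whole Pareto frontier (Corollary 1).
- **If $\rho>\rho^*$**, then $n^{\Omega(d)}$ queries are necessary, however small $\lambda$ is (Theorem 1). This holds for a cardinality bound $k=\Theta(d)$, so exhaustive search is optimal on these instances up to a constant factor in the exponent. It still holds if the budget may be exceeded by a sufficiently small constant fraction.
- **The threshold satisfies** $1/2\le\rho^*\le 1-1/e-7\cdot10^{-5}$ (Theorem 3).

The lower bound also applies when all $d+1$ functions are oracles. The upper bound extends to that model when we compete with sets in which boundedly many items meet each group's target, as is the case in our hard instances.

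Our algorithm is efficient only in its queries: its other steps may take exponential time, and $F$ is a Ramsey-type function. We make no claim at $\rho=\rho^*$.

**Paper Organization.** Section 2 reviews earlier work. Section 3 defines $\rho^*$ and presents the lower bound. Section 4 gives the matching algorithm, Section 5 bounds $\rho^*$, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Monotone Submodular Maximization.** For one objective and a matroid, the ratio $1-1/e$ is attainable (Călinescu et al., 2011), and polynomially many queries cannot improve it (Nemhauser & Wolsey, 1978). Nematollahi et al. (2025) and Inamdar (2027) give single-objective algorithms parameterized by the solution size. The symmetry gap of Vondrák (2013) derives oracle thresholds from invariance under permutations. Our threshold comes from the weaker invariance under order-preserving maps.

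**Multi-objective Submodular Maximization.** For unbounded $d$, polynomial-time approximation without relaxing the constraint is NP-hard (Krause et al., 2008). This motivated the bicriteria algorithms of Krause et al. (2008), Anari et al. (2019), and Anonymous (under review).

The closest earlier result is due to Chekuri et al. (2010). They achieve $1-1/e-\varepsilon$ for all objectives under a matroid, by an enumeration whose exponent is $d\cdot\mathrm{polylog}\,d$ for fixed $\varepsilon$. Udwani (2018) and Spaeh & Miyauchi (2025) avoid the enumeration for cardinality bounds much larger than $d$, and Udwani notes that it is unclear whether it can be avoided for matroids. Theorem 1 shows that the exponent of Chekuri et al. is optimal up to polylogarithmic factors for every ratio in $(\rho^*,1-1/e)$.

**Borrowed Techniques.** Our hard instances use codes on expanders (Sipser & Spielman, 1996) and the predimension method for sparse structures (Shelah & Spencer, 1988; Hrushovski, 1993). Making a submodular function small on a prescribed family is an idea of Balcan & Harvey (2011), and our pigeonhole argument on nested lists resembles that of Barto & Kozik (2022). The algorithm combines Ramsey's theorem (Ramsey, 1930) with the cuts of Nemhauser & Wolsey (1981), halving (Littlestone, 1988), and the analysis of continuous greedy. The function in Theorem 3 is a signed perturbation of the partition systems of Feige (1998).

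## 3 Hardness of SMFR

We call $(j,a)\in[t]\times\mathbb Q$ an element with *slot* $j$ and *position* $a$.

**Definition 1.** Let $\Gamma_t$ be the class of normalized monotone submodular functions $\gamma$, defined on the finite subsets of $[t]\times\mathbb Q$ and with values in $[0,1]$, such that:

1. $\gamma$ is unchanged when an increasing bijection of $\mathbb Q$ is applied to the positions;
2. $\gamma([t]\times\{a\})=1$ for every $a$.

With $D_t=\{(1,1),(2,2),\dots,(t,t)\}$, define

$$\rho^*=\inf_{t\ge1}\ \inf_{\gamma\in\Gamma_t}\gamma(D_t).$$

Each position represents a perfect solution with $t$ items, and $D_t$ takes one item from each of $t$ such solutions. Thus $\rho^*$ is the value guaranteed by mixing perfect solutions that differ only in their order.

**Theorem 1.** *For all $\rho\in(\rho^*,1]$ and $\lambda\in(0,1]$ there is $c>0$ with the following property. For all sufficiently large $d$, and all $n$ sufficiently large in terms of $d$, there are known functions $g_1,\dots,g_d$, a cardinality bound $k=\Theta(d)$, and a distribution over utilities $f$ such that:*

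1. *every instance has a $(1,1)$-approximate solution;*
2. *any randomized algorithm making at most $n^{cd}$ queries has probability at most $1/n$ of returning a set $S$ with $|S|\le(1+c)k$, $f(S)\ge\lambda\,\mathtt{OPT}_f$, and $g_i(S)\ge\rho\,\mathtt{OPT}_{g_i}$ for all $i$.*

*Proof.* See Appendix A.4. □

In the construction, the $g_i$ force a solution to resemble a mixture of a few codewords. The utility is small on all such mixtures unless they involve one hidden codeword.

**The code.** There is an absolute constant $h\in(0,1]$ such that, for every large even $m$, some 3-regular graph $G$ on $m$ vertices satisfies $|\partial A|\ge h\min\{|A|,m-|A|\}$ for all vertex sets $A$ (Bollobás, 1988). Here $\partial A$ is the set of edges leaving $A$. Fix $t$ and $\gamma\in\Gamma_t$ with $\gamma(D_t)<\rho$, and set

$$\varepsilon=\frac{\lambda h}{64t},\qquad R=\Big\lceil\frac{48t}{\lambda h}\Big\rceil,\qquad \Lambda=\frac{hm}{8},\qquad K=\Big\lceil\frac{\Lambda}{\varepsilon}\Big\rceil\ge 8tm.$$

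A *symbol* is an edge together with a label in $[q]$. A *node* is a vertex together with labels for its three edges, so it contains three symbols. For a set $N$ of nodes, let $\mathrm{sym}(N)$ be the set of their symbols, and put

$$\delta(N)=|\mathrm{sym}(N)|-(3/2-\varepsilon)|N|.$$

This function is submodular. A labeling $w$ of all edges gives a set $N_w$ of $m$ nodes. If $N\subseteq N_w$ has vertex set $A$, then

$$\delta(N)=\varepsilon|A|+|\partial A|/2. \tag{2}$$

**Lemma 1.** *For all large $q$ there are a node set $C$ and a family $W$ of at least $q^{\varepsilon m}/2$ labelings, with $N_w\subseteq C$ for all $w\in W$, such that:*

1. *$\delta(N)\ge\delta(N\cap N_w)\ge0$ for all $w\in W$ and all $N\subseteq C$ with $|N|\le2K$;*
2. *$|N_w\cap N_{w'}|\le m/4$ for all distinct $w,w'\in W$.*

*Proof.* See Appendix A.1. □

**The utility.** Let $\kappa(N)=\delta(N)+\varepsilon|N|$, and define

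$$\mathcal N_0=\{N\subseteq C:|N|\le K\},\qquad \mathcal N_w=\{N\in\mathcal N_0:|N\cap N_w|\le m/4\}.$$

For $z\in\{0\}\cup W$ and $X\subseteq C$, put

$$\varphi_z(X)=\min\big(\{\Lambda\}\cup\{\kappa(N):X\subseteq N\in\mathcal N_z\}\big).$$

**Lemma 2.** *Every $\varphi_z$ is normalized, monotone, and submodular, and $\varphi_w(N_w)=\Lambda$ for $w\in W$. For each $X$, at most $2^K$ labelings $w\in W$ have $\varphi_w(X)\ne\varphi_0(X)$.*

*Proof.* See Appendix A.2. □

An *item* $x$ consists of a vertex $v$, called its *center*, and the restriction of some $w\in W$ to the edges incident to vertices within distance $R$ of $v$. It determines a node $\pi_u(x)\in C$ at each such vertex $u$. Let $f_z(S)$ be the value of $\varphi_z$ on the nodes that the items of $S$ determine at their own centers. The cardinality bound is $k=m$.

**The groups.** Identify the nodes with distinct rational numbers. We use two kinds of representativeness functions, all of them normalized, monotone, and submodular.

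- For each vertex $v$, one function equals $1$ if $S$ has an item centered at $v$, and equals $0$ otherwise.
- For each vertex $u$ and each ordered tuple $(v_1,\dots,v_t)$ of distinct vertices within distance $R$ of $u$, one function equals
$$\gamma\big(\{(j,\pi_u(x)): j\in[t],\ x\in S\text{ has center }v_j\}\big).$$

**Lemma 3.** *Let $c\le\lambda h/192$. If $|S|\le(1+c)m$ and all these functions have value at least $\rho$ on $S$, then $f_0(S)<\lambda\Lambda$.*

*Proof.* See Appendix A.3. □

## 4 The SMFR-Rainbow Framework

Consider a matroid of rank $r$. Every fair set extends to a fair base, so it suffices to compete with bases. List each base $O^a$ in an arbitrary order as $(o^a_1,\dots,o^a_r)$. A *rainbow set* is a set $\{o_1^{a_1},\dots,o_r^{a_r}\}$ whose indices $a_1,\dots,a_r$ are distinct.

We treat a knapsack with budget $B$ in parallel. There, $r$ is the largest size of a feasible set, and shorter lists are padded with blanks of zero cost and zero value.

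The first lemma explains why $\rho^*$ is attainable for all groups simultaneously.

**Lemma 4.** *For all $r,d,N$, $\rho<\rho^*$, and $\varepsilon>0$ there is $M$ such that the following holds. Given fair bases $O^1,\dots,O^M$, not necessarily distinct, there is $I\subseteq[M]$ of size $N$ such that every rainbow set $S$ with indices in $I$ is a base and satisfies $g_i(S)\ge\rho\tau_i$ for all $i$. For fair sets under a knapsack, the same holds with "is a base" replaced by "costs at most $(1+\varepsilon)B$".*

*Proof.* See Appendix A.5. □

Write $f(o\mid T)=f(T\cup\{o\})-f(T)$. Every set $O$ with $f(O)\ge\theta$ satisfies, for all $T$,

$$f(T)+\sum_{o\in O}f(o\mid T)\ge\theta. \tag{3}$$

For a given $T$, a single batch of $n+1$ queries tests (3) for all sets $O$ at once. The second lemma shows that sets which pass one another's tests can be mixed into a set of high utility.

**Lemma 5.** *Let $N\ge 2r^2/\varepsilon$ and $\theta>0$. Suppose that each of $O^1,\dots,O^N$ satisfies (3) for every subset $T$ of the union of the other $N-1$ sets. Then some rainbow set $S$ has $f(S)\ge(1-1/e-\varepsilon)\theta$.*

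*Proof.* See Appendix A.6. □

Algorithm 1 takes a nonempty family $\mathcal F$ of fair bases (fair sets, for a knapsack), by default all of them. It uses the number $M$ from Lemma 4 with $N=\lceil2r^2/\varepsilon\rceil$.

**Algorithm 1: SMFR-Rainbow**

1. Set $\theta\leftarrow\max_{O\in\mathcal F}\sum_{o\in O}f(\{o\})$. If $\theta=0$, return any member of $\mathcal F$.
2. Set $\mathcal A\leftarrow\mathcal F$.
3. While $\mathcal A\ne\emptyset$:
   - Draw $O^1,\dots,O^M$ independently and uniformly from $\mathcal A$, and let $U$ be their union.
   - Query $f(T)$ and $f(T\cup\{v\})$ for all $T\subseteq U$ and $v\in V$.
   - If some feasible $S\subseteq U$ has $f(S)\ge(1-1/e-\varepsilon)\theta$ and $g_i(S)\ge\rho\tau_i$ for all $i$, return it. For a knapsack, allow cost up to $(1+\varepsilon)B$.
   - Delete from $\mathcal A$ every set that violates (3) for some $T\subseteq U$.
4. Set $\theta\leftarrow(1-\varepsilon)\theta$ and go to Step 2.

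**Theorem 2.** *Fix $\rho<\rho^*$ and $\varepsilon\in(0,1/4)$. Algorithm 1 makes at most $F(d,r)\,n\log n$ queries in expectation, where $F$ also depends on $\rho$ and $\varepsilon$. It returns a set $S$ with $g_i(S)\ge\rho\tau_i$ for all $i$ and*

$$f(S)\ge(1-1/e-2\varepsilon)\max_{O\in\mathcal F}f(O).$$

*Under a matroid, $S$ is independent. Under a knapsack, it costs at most $(1+\varepsilon)B$.*

*Proof.* See Appendix A.7. □

**Corollary 1.** *Fix $\lambda<1-1/e$, $\rho<\rho^*$, and $\varepsilon\in(0,1)$.*

1. *Under a matroid of rank $r$, $F(d,r)\,n\log n$ expected queries suffice to find $O(1/\varepsilon)$ independent sets with the following property. Whenever an $(\alpha,\beta)$-approximate solution exists, one of these sets is $(\lambda\alpha,\rho\beta-\varepsilon)$-approximate.*
2. *Under any cardinality bound, $F(d)\,n^{O(1)}$ queries suffice to find a $(\lambda,\rho)$-solution with probability at least $2/3$.*
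3. *Suppose that the $g_i$ are also given by oracles. Restrict the maximum in (1) to fair sets in which each target is met by some subset of at most $s$ items, and assume that such a set exists. Under a matroid of rank $r$, $d(n+1)^s+F(d,r)\,n\log n$ expected queries to all oracles suffice.*

*Proof.* See Appendix A.8. □

In the instances of Theorem 1, the optimal set meets each target with at most $t$ items, where $t$ depends only on $\rho$. So $\rho^*$ is also the exact threshold in the setting of part 3: below it the exponent is independent of $d$ for every fixed $s$, and above it the exponent is $\Omega(d)$ for some fixed $s$.

## 5 Locating the Threshold

It remains to show that $\rho^*$ is neither zero nor the familiar constant $1-1/e$.

**Theorem 3.** $\ 1/2\le\rho^*\le1-1/e-7\cdot10^{-5}$.

*Proof.* See Appendix A.9. □

The lower bound is the greedy argument of Fisher et al. (1978). For the upper bound, we construct a submodular function that is sensitive to the order of the positions. We have not optimized the numerical gap.

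## 6 Conclusion and Future Work

For SMFR with known groups and a black-box utility, approximate fairness costs no utility below $\rho^*$. Above $\rho^*$, any constant fraction of the utility requires $n^{\Omega(d)}$ queries.

The main open question is the value of $\rho^*$, and in particular whether it equals $1/2$. It is also open whether the same threshold governs running time, or query complexity when the $g_i$ are arbitrary oracles.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

Put each node in $C$ independently with probability $p=q^{-(3/2-\varepsilon)}$. Call a labeling $w$ *good* if $N_w\subseteq C$ and

$$\delta(N\cup N_w)\ge\delta(N_w)\quad\text{for all }N\subseteq C\text{ with }|N|\le2K.$$

Fix $w$ and condition on $N_w\subseteq C$. If $w$ is not good, then $C\setminus N_w$ contains a set of $s\le2K$ nodes that has $y<(3/2-\varepsilon)s$ symbols outside $\mathrm{sym}(N_w)$.

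For given $s$ and $y$, there are $O(q^y)$ such node sets, where the constant depends only on $m$ and $K$. Indeed, we may choose the $y$ new symbols and then assemble the nodes from a bounded number of symbols. Each such set lies in $C$ with probability $p^s$, and $q^yp^s\to0$ as $q\to\infty$. There are finitely many pairs $(s,y)$, so for large $q$ the conditional probability that $w$ is good is at least $1/2$.

The expected number of good labelings is therefore at least $q^{3m/2}p^m/2=q^{\varepsilon m}/2$. Fix $C$ attaining this bound, and let $W$ be its good labelings. For $w\in W$ and $N\subseteq C$ with $|N|\le2K$, submodularity gives

$$\delta(N)\ge\delta(N\cap N_w)+\delta(N\cup N_w)-\delta(N_w)\ge\delta(N\cap N_w).$$

The last quantity is nonnegative by (2), which proves part 1.

For part 2, let $A$ be the vertex set of $N_w\cap N_{w'}$, so that $|A|<m$. Part 1 with $N=N_{w'}$, together with (2), gives $|\partial A|\le2\varepsilon(m-|A|)$. If $|A|>m/2$, expansion would give $h\le2\varepsilon$, which is false. Hence $h|A|\le|\partial A|\le2\varepsilon m$, and so $|A|\le m/4$. □

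### A.2 Proof of Lemma 2

Monotonicity is immediate from the definition. Normalization holds because $\kappa(\emptyset)=0$ and $\kappa\ge0$ on $\mathcal N_0$.

We claim that if $N,N'\in\mathcal N_z$ and $N\cup N'\notin\mathcal N_z$, then $\kappa(N\cup N')\ge\Lambda$. There are two cases.

- If $K<|N\cup N'|\le2K$, then Lemma 1 gives $\kappa(N\cup N')\ge\varepsilon K\ge\Lambda$.
- Otherwise $z=w\in W$, and $(N\cup N')\cap N_w$ has size in $(m/4,m/2]$. Lemma 1, equation (2), and expansion then give $\kappa(N\cup N')\ge hm/8=\Lambda$.

Now take $X,Y\subseteq C$. If either has value $\Lambda$, the submodular inequality follows from monotonicity. Otherwise let $N,N'$ be their minimizers. By the claim, $\varphi_z(X\cup Y)\le\kappa(N\cup N')$. Since $\mathcal N_z$ is closed under subsets, $\varphi_z(X\cap Y)\le\kappa(N\cap N')$. Submodularity of $\kappa$ now gives submodularity of $\varphi_z$.

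No member of $\mathcal N_w$ contains $N_w$, so $\varphi_w(N_w)=\Lambda$.

Finally, $\varphi_0\le\varphi_w\le\Lambda$, so the functions agree on $X$ when $\varphi_0(X)=\Lambda$. Otherwise fix a minimizer $N$ for $\varphi_0(X)$. Then $\varphi_w(X)\ne\varphi_0(X)$ implies $|N\cap N_w|>m/4$. By part 2 of Lemma 1, each subset of $N$ of this size lies in at most one $N_w$. There are at most $2^K$ such subsets. □

### A.3 Proof of Lemma 3

Every vertex is the center of an item of $S$. Let $S_1$ consist of the items of $S$ that share their center with no other item of $S$. Then $|S\setminus S_1|\le2cm$.

For each vertex $u$, the items of $S_1$ centered within distance $R$ of $u$ determine fewer than $t$ distinct nodes at $u$. Otherwise we could choose $t$ items with distinct nodes and order their centers by those nodes. The corresponding representativeness function would have value $\gamma(D_t)<\rho$.

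For $0\le\ell\le R$, let $Y_\ell$ be the set of nodes $\pi_u(x)$ with $x\in S_1$ and $u$ within distance $\ell$ of the center of $x$. These sets are nested, and $|Y_R|\le tm$. Hence $|Y_{\ell+1}\setminus Y_\ell|\le tm/R$ for some $\ell<R$. Put $N=Y_{\ell+1}$.

Each symbol of a node in $Y_\ell$ occurs in at least two nodes of $N$, because the same item supplies a node at the other endpoint of the edge. So at most $3tm/R$ symbols occur in only one node of $N$. Counting incidences gives $2|\mathrm{sym}(N)|\le3|N|+3tm/R$, and therefore

$$\kappa(N)\le\frac{3tm}{2R}+2\varepsilon tm.$$

The set $N$ contains the central nodes of $S_1$. Add the central nodes of $S\setminus S_1$, each of which increases $\kappa$ by at most $3$. The resulting set has at most $(t+2c)m\le K$ nodes, so

$$f_0(S)\le\Big(\frac{3t}{2R}+2\varepsilon t+6c\Big)m\le\frac{3\lambda hm}{32}<\lambda\Lambda.\qquad\square$$

### A.4 Proof of Theorem 1

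A ball of radius $R$ has at most $3\cdot2^R$ vertices. So there are at most $c_1m$ representativeness functions and at most $mq^{c_2}$ items, where $c_1=1+(3\cdot2^R)^t$ and $c_2=9\cdot2^R$.

Given $d$ and $n$, take the largest even $m\le d/c_1$, and let $q=\lfloor(n/m)^{1/c_2}\rfloor$. Duplicate functions to reach $d$, and add items of zero value to reach $n$. These items do not affect the proof of Lemma 3, where they are counted in $S\setminus S_1$.

Let $f=f_w$ for a uniformly random $w\in W$. The $m$ items obtained by restricting $w$ give every representativeness function its maximum value $1$. They also give $f_w$ its maximum value $\Lambda$. This proves part 1.

For part 2, fix the random choices of an algorithm making at most $Q$ queries, and run it on $f_0$. By Lemma 2, for all but $(Q+1)2^K$ labelings $w$, the functions $f_w$ and $f_0$ agree on all its queries and on its output. For each of these labelings, the algorithm returns the same set on $f_w$ as on $f_0$, and this set fails by Lemma 3.

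The success probability is thus at most $(Q+1)2^{K+1}q^{-\varepsilon m}$. For fixed $d$, we have $q^{\varepsilon m}=\Theta(n^{\varepsilon m/c_2})$. Take

$$c=\min\Big\{\frac{\lambda h}{192},\ \frac{\varepsilon}{4c_1c_2}\Big\}.$$

For large $d$ we have $cd+2\le\varepsilon m/c_2$. With $Q\le n^{cd}$, the success probability is then at most $1/n$ for large $n$. □

### A.5 Proof of Lemma 4

Call two sets of (slot, position) pairs *similar* if an increasing relabeling of positions maps one to the other.

**Step 1: a finite form of Definition 1.** We claim that some $L\ge r+1$ has the following property. Let $\gamma:2^{[r]\times[L]}\to[0,1]$ be normalized, monotone, and submodular, with $\gamma([r]\times\{a\})=1$ for all $a$. Suppose that its values on similar sets differ by at most $1/L$. Then $\gamma(\{(j,a_j):j\in[r]\})\ge\rho$ for all distinct $a_1,\dots,a_r$.

Suppose not, and take a counterexample $\gamma_L$ for every $L\ge r+1$. After permuting the slots, we may assume that the offending set is similar to $D_r$. For finite $X\subseteq[r]\times\mathbb Q$, let $\widetilde X$ be the similar set whose positions form an initial segment of the positive integers.

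There are countably many sets $\widetilde X$. By a diagonal argument, $\gamma(X)=\lim\gamma_L(\widetilde X)$ exists for all $X$ along some subsequence. The limit is order-invariant. Each monotonicity or submodularity inequality involves finitely many positions and holds for the relabeled sets up to an error $O(1/L)$. Thus $\gamma\in\Gamma_r$ and $\gamma(D_r)\le\rho<\rho^*$, a contradiction.

**Step 2: Ramsey's theorem.** Discard targets equal to zero. Map $(j,a)$ to the item $o_j^a$, and pull back $\min\{1,g_i/\tau_i\}$ to a function $\gamma_i$ on $[r]\times[M]$. It is normalized, monotone, and submodular, and $\gamma_i([r]\times\{a\})=1$ for all $a$. Pull back the matroid rank in the same way.

Color each $L$-subset of $[M]$, identified with $[L]$ in increasing order, by the following data:

- the integers $\lfloor L\gamma_i(X)\rfloor$ for all $i$ and all $X\subseteq[r]\times[L]$;
- for a matroid, the ranks of all these sets $X$;
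- for a knapsack, the costs of the $r$ items at its first position, rounded down to multiples of $\varepsilon B/r$.

The number of colors depends only on $r,d,L,\varepsilon$. For large $M$, Ramsey's theorem gives a monochromatic set of size $r(N+1)+2L$. Delete its last $L$ members and call the rest $H$.

Any set of at most $L$ positions in $H$ extends to an $L$-subset by appending deleted members. Hence similar sets on at most $L$ positions of $H$ have equal ranks, and their $\gamma_i$-values differ by at most $1/L$. By Step 1, every rainbow set with indices in $H$ satisfies $g_i\ge\rho\tau_i$ for all $i$.

For a knapsack, the costs within each slot differ by at most $\varepsilon B/r$ across $H$. So every such rainbow set costs at most $(1+\varepsilon)B$, and any $N$ members of $H$ can serve as $I$.

**Step 3: independence.** Divide the first $r(N+1)$ members of $H$ into consecutive blocks of size $r$. Let $I$ consist of the first members of $N$ of the blocks, and let $a_0$ belong to the remaining block. Given distinct $a_1,\dots,a_r\in I$, put

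$$S_j=\{(1,a_1),\dots,(j,a_j),(j+1,a_0),\dots,(r,a_0)\}.$$

The set $S_0$ has rank $r$. Suppose that $S_{j-1}$ has rank $r$ but $S_j$ does not. Then $T=S_{j-1}\setminus\{(j,a_0)\}$ has rank $r-1$ and spans $(j,a_j)$. By similarity, $T$ spans $(j,b)$ for all $r$ positions $b$ in the block of $a_j$.

Let $p_s$ be the rank of $s$ elements of slot $j$ with positions in $H$. For $s\le r+1$, it depends only on $s$. Its increments are nonincreasing and lie in $\{0,1\}$. We have just shown that $p_r\le r-1$, so $p_{r+1}=p_r$.

Thus the $r$ elements from the block of $a_j$ span $(j,a_0)$, and hence so does $T$. This contradicts the rank of $S_{j-1}$. By induction, $S_r$ has rank $r$. □

### A.6 Proof of Lemma 5

Pull back $\min\{f,\theta\}$ to a function $\phi$ on $[r]\times[N]$. Truncation at $\theta$ preserves (3). So for every set $X$ with no element at position $a$,

$$\sum_{j=1}^r\phi((j,a)\mid X)\ge\theta-\phi(X).$$

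For $s\in[0,1]$, let $X_s$ contain each element independently with probability $s/N$, and put $\Phi(s)=\mathbb E\,\phi(X_s)$. The expected number of positions met by $X_s$ is at most $r$. Therefore

$$\Phi'(s)\ge\frac1N\sum_{a,j}\mathbb E\,\phi((j,a)\mid X_s)\ge\theta-\Phi(s)-\frac{r\theta}{N},$$

which gives $\Phi(1)\ge(1-1/e-r/N)\theta$.

Now replace the elements of $X_1$, one slot at a time, by a single uniformly random element of that slot. This does not decrease the expectation. Indeed, given the set $T$ chosen in the other slots, the old expected gain is at most $\frac1N\sum_a\phi((j,a)\mid T)$ by submodularity, and this is exactly the new expected gain.

The $r$ resulting positions are distinct except with probability at most $r^2/(2N)$. Since $\phi\le\theta$, some rainbow set has value at least $(1-1/e-2r^2/N)\theta$. □

### A.7 Proof of Theorem 2

Let $v^*=\max_{O\in\mathcal F}f(O)$. Initially $v^*\le\theta\le rv^*$. If $\theta\le v^*$, an optimal member of $\mathcal F$ satisfies (3) and is never deleted. So $\theta$ is reduced only while it exceeds $v^*$, and $\theta\ge(1-\varepsilon)v^*$ always holds. This proves the guarantee for the returned set. It also shows that only $O(1+\varepsilon^{-1}\log r)$ values of $\theta$ are used.

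Consider one round. Say that $O^a$ *fails* if it violates (3) for some subset $T$ of the union of the other $M-1$ samples. By symmetry, the probability $p$ of this event does not depend on $a$.

- If $p\le1/(2M)$, then with probability at least $1/2$ no sample fails. In that event, Lemma 4 provides an index set $I$, and Lemma 5 applied to $I$ provides a rainbow set that passes the algorithm's test. So the algorithm stops.
- If $p>1/(2M)$, note that $O^M$ is uniform on $\mathcal A$ and independent of the other samples. So the tests arising from $O^1,\dots,O^{M-1}$ reject an expected fraction $p$ of $\mathcal A$.

Count $|\mathcal A|$ as zero once the algorithm has stopped. In both cases, a round multiplies its expectation by at most $1-1/(2M)$. Since $|\mathcal F|\le(n+1)^r$, the expected number of rounds for each $\theta$ is $O(Mr\log n)$. Each round makes at most $2^{rM}(n+1)$ queries. □

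### A.8 Proof of Corollary 1

**Part 1.** For each multiple $\beta'$ of $\varepsilon$ in $[0,1]$, run Algorithm 1 with targets $\beta'\,\mathtt{OPT}_{g_i}$ and a sufficiently small error parameter. Skip $\beta'$ if no set is fair. An $(\alpha,\beta)$-approximate solution is fair for the largest such $\beta'\le\beta$, so the corresponding output has the claimed guarantee.

**Part 2.** Choose $\eta>0$ with $(1-1/e-\eta)(1-\eta)\ge\max\{\lambda,\rho\}$, which is possible by Theorem 3. We use Theorem 4.8 of Spaeh & Miyauchi (2025). For $d+1$ monotone submodular functions and a cardinality bound $k\ge108\eta^{-3}(d+1)\log(d+1)$, it gives a randomized polynomial-time $(1-1/e-\eta)$-approximation to the max-min value, with arbitrarily small constant failure probability.

If $k$ is this large, apply that algorithm to $f/\theta$ and the functions $g_i/\tau_i$ with $\tau_i>0$, repeating $f/\theta$ if necessary to obtain $d+1$ functions. Do so for each value of $\theta$ that Algorithm 1 could use. One of these values lies in $[(1-\eta)v^*,v^*]$, and for it the max-min value is at least $1$. Return the output of highest utility among those with $g_i\ge\rho\tau_i$ for all $i$.

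Otherwise $k$ is bounded by a function of $d$, and Theorem 2 with Markov's inequality applies.

**Part 3.** Query every $g_i$ on all sets of size at most $s$. This determines the family $\mathcal F$ of bases in which each target is met by at most $s$ items. Run Algorithm 1 on this family. Each round needs at most $d\,2^{rM}$ additional queries to the $g_i$. □

### A.9 Proof of Theorem 3

**Lower bound.** Let $\gamma\in\Gamma_t$ and $D_j=\{(1,1),\dots,(j,j)\}$, with $D_0=\emptyset$. Order invariance gives $\gamma((j,t+1)\mid D_{j-1})=\gamma((j,j)\mid D_{j-1})$. Therefore

$$1\le\gamma(D_t)+\sum_{j}\gamma((j,t+1)\mid D_t)\le\gamma(D_t)+\sum_j\gamma((j,j)\mid D_{j-1})=2\gamma(D_t).$$

**Upper bound.** Let $t$ be divisible by $3$, and split $[t]$ into consecutive thirds numbered $0,1,2$. Define $\psi(i,j)\in\{-1,0,1\}$ to be congruent modulo $3$ to the number of the third containing $j$ minus that of the third containing $i$. Every row and every column of $\psi$ sums to zero.

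Given a finite set $X\subseteq[t]\times\mathbb Q$, take any finite set $P$ containing its positions. Draw independent uniform slots $\xi_a\in[t]$ for $a\in P$. Say that $X$ is *avoided* if $(\xi_a,a)\notin X$ for all $a$. Put

$$\omega=1+\frac1{512}\sum_{a<b}\psi(\xi_a,\xi_b),\qquad Z(X)=\mathbb E\big[\omega\cdot\mathbf 1\{X\text{ is avoided}\}\big].$$

Because of the zero sums, $Z(X)$ does not depend on $P$. Hence $Z$ is order-invariant. Also $Z(\emptyset)=1$ and $Z([t]\times\{a\})=0$.

Suppose that $|X|\le14t$. Condition on an event of positive probability which says that $X$ is avoided and prescribes at most two of the $\xi_a$. The variables remain independent. Let $\nu_a$ be the conditional law of $\xi_a$ minus the uniform law. Then $\|\nu_a\|_1\le2$ at a prescribed position, and $\|\nu_a\|_1=2|X\cap([t]\times\{a\})|/t$ at any other. Thus $\sum_a\|\nu_a\|_1\le32$.

By the zero sums, the conditional mean of $\psi(\xi_a,\xi_b)$ is $\nu_a^{\top}\psi\,\nu_b$. Its absolute value is at most $\|\nu_a\|_1\|\nu_b\|_1$, and these products sum to at most $32^2/2=512$ over $a<b$. So the conditional mean of $\omega$ lies in $[0,2]$.

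For distinct elements $x=(i,a)$ and $y=(j,b)$ outside $X$, it follows that

$$Z(X)-Z(X+x)=\mathbb E\big[\omega\,\mathbf 1\{X\text{ avoided},\ \xi_a=i\}\big]\ge0$$

and

$$Z(X)-Z(X+x)-Z(X+y)+Z(X+x+y)=\mathbb E\big[\omega\,\mathbf 1\{X\text{ avoided},\ \xi_a=i,\ \xi_b=j\}\big]\ge0.$$

Moreover, if $|X|=14t$, then $X$ is avoided with probability at most $e^{-14}$, so $Z(X)\le\zeta:=2e^{-14}$. Define

$$\gamma(X)=\min\Big\{1,\frac{1-Z(X)}{1-\zeta}\Big\}\ \text{ if }|X|\le14t,\qquad \gamma(X)=1\ \text{ otherwise}.$$

The marginal value of $x$ is zero when $|X|\ge14t$. When $|X|<14t$, it equals

$$\min\Big\{1-\gamma(X),\ \frac{Z(X)-Z(X+x)}{1-\zeta}\Big\},$$

which is nonnegative and nonincreasing in $X$. Hence $\gamma\in\Gamma_t$.

Finally, condition on avoiding $D_t$. Then $\nu_a$ is the uniform law minus the point mass at $a$, divided by $t-1$. So $\nu_a^\top\psi\,\nu_b=\psi(a,b)/(t-1)^2$. Since $\sum_{a<b}\psi(a,b)=(1+1-1)(t/3)^2$, we obtain

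$$Z(D_t)=\Big(1-\frac1t\Big)^t\Big(1+\frac{t^2}{4608\,(t-1)^2}\Big).$$

Letting $t\to\infty$ yields

$$\rho^*\le\frac{1-e^{-1}(1+1/4608)}{1-2e^{-14}}<1-\frac1e-7\cdot10^{-5}.\qquad\square$$
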